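# Fully Dynamic Submodular Maximization Under Matroid Constraints Against Adaptive Adversaries: 0.3178 with Polylogarithmic Queries, 1/2 for Bounded Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing a monotone submodular function over a matroid of rank $k$ while elements are inserted and deleted. The best published ratio, $0.3178-\varepsilon$, costs $\tilde O_\varepsilon(k^3)$ expected amortized queries, and polylogarithmic cost is known for ratio $1/4-\varepsilon$. Both results require the updates to be fixed in advance. We achieve $0.3178-\varepsilon$ with $\mathrm{poly}(\log n,1/\varepsilon)$ value and independence queries per update in the worst case, against an adversary that sees the entire state of the algorithm. We also achieve $1/2-\varepsilon$ for every matroid with $(k/\varepsilon)^{O(k)}$ queries per update, and with an extra factor $\log^2 n$ against an adaptive adversary. No constant above $1/2$ is possible at a cost of this form.

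## Introduction

Maximizing a monotone submodular function over a matroid models many selection problems with diminishing returns. For a static input, the optimal ratio with polynomially many queries is $1-1/e$ (Călinescu et al. 2011).

In the *fully dynamic* model (Lattanzi et al. 2020; Monemizadeh 2020), elements come and go, and a good solution must be available after each update. Under a cardinality constraint the threshold is $1/2$. Indeed, for every sufficiently large $k$, ratio $1/2+\varepsilon$ needs $n^{\tilde\Omega(\varepsilon)}/k^3$ amortized queries (Chen and Peng 2022).

For general matroids, Gao, Zhang, and Zhang (2026) raised the ratio from $1/4$ to $0.3178$ by bringing the multilinear extension into the dynamic model. Their work raises three questions.

- Must the multilinear extension cost $\mathrm{poly}(k)$ queries? They regard this as unavoidable for their approach, and they ask for polylogarithmic algorithms.
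- Must the updates be fixed in advance? Their structure depends on hidden random pivots, so its analysis fails for a user who deletes elements of the current solution.
- Can the ratio $1/2$ be reached at a cost that, like theirs, is independent of $n$?

**Our Contributions.** We answer all three.

1. We maintain a $(0.3178-\varepsilon)$-approximation with $\mathrm{poly}(\log n,1/\varepsilon)$ worst-case queries per update, against an adversary that sees every random bit used so far (Theorem 1).
2. We maintain a $(1/2-\varepsilon)$-approximation at a cost depending only on $k$ and $\varepsilon$. An adaptive adversary adds a factor $\log^2 n$ (Theorem 12).

The first result is the main one. A fractional solution has no need of hidden pivots, because we can cap the value that any one element carries. The difficulty is to round it without touching all $k$ positions after each update, when the adversary sees the rounding. We round light elements early, in a contraction of the matroid that protects the heavier ones. The rounding is concentrated enough to survive every update sequence that can occur before it is replaced.

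| ratio | queries per update | adversary | reference |
|---|---|---|---|
| $1/4-\varepsilon$ | $\tilde O(k^2)$, amortized | oblivious | Dütting et al. (2023) |
| $1/4-\varepsilon$ | $\tilde O(k)$, amortized | oblivious | Banihashem et al. (2024) |
| $1/4-\varepsilon$ | $\mathrm{poly}(\log n,1/\varepsilon)$, amortized | oblivious | Banihashem et al. (2026) |
| $0.3178-\varepsilon$ | $\tilde O(k^3)$, amortized | oblivious | Gao, Zhang, and Zhang (2026) |
| $0.3178-\varepsilon$ | $\mathrm{poly}(\log n,1/\varepsilon)$, worst case | adaptive | **Theorem 1** |
| $1/2-\varepsilon$ | $(k/\varepsilon)^{O(k)}$, expected | oblivious | **Theorem 12** |
| $1/2-\varepsilon$ | $(k/\varepsilon)^{O(k)}\log^2n$, worst case | adaptive | **Theorem 12** |

Table 1: Fully dynamic algorithms for monotone objectives and general matroids.

**Related Work.** The constant $0.3178$ comes from Chan et al. (2018) and from the streaming algorithm of Feldman et al. (2022), whose weight classes and packing by residues we use. It is optimal for one-pass semi-streaming (Hajiaghayi, Mittal, and Monemizadeh 2026). Huang et al. (2022) reach $1/2$ in a stream with space exponential in $k$, and our second result uses a version of their branching rule.

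Hajiaghayi et al. (2026) obtain polylogarithmic worst-case value queries for submodular matching against an oblivious adversary. Their paper also uses staggered rebuilding and trimmed estimates. Wajc (2020) rounds fractional matchings against an adaptive adversary, and Ben-Eliezer et al. (2020) handle adaptivity by a union bound over possible executions.

Our rounding builds on matroid sampling (Karger 1998), auction algorithms (Blikstad and Tu 2025), swap rounding (Chekuri, Vondrák, and Zenklusen 2010), and its exchange-graph version (Kobayashi and Terao 2024). Terao (2026) gives a static algorithm with nearly linear query complexity, and we claim no priority for fast static rounding.

## Preliminaries

**Submodular Functions and Matroids.** The function $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is monotone and submodular, and $f(e\mid S)=f(S+e)-f(S)$. We may assume $f(\emptyset)=0$. The matroid $\mathcal M$ has rank $k$, and its loops are discarded on arrival. Once a basis of $D$ is known, a query to the contraction $\mathcal M/D$ costs one independence query.

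Suppose $I$ is independent and $I+z$ is dependent. Given any order on $I+z$, binary search for the shortest dependent prefix finds the last element of its unique circuit. This *circuit search* takes $O(\log n)$ queries.

**Dynamic Model.** The objects $\mathcal N$, $f$ and $\mathcal M$ are fixed in advance. The parameter $n\ge2$ bounds both $|\mathcal N|$ and the number of updates. Initially no element is active. Each update inserts an inactive element or deletes an active one. We write $\mathrm{OPT}$ for the best value of an independent set of active elements.

An *oblivious* adversary fixes the updates in advance. An *adaptive* adversary knows $f$ and $\mathcal M$, and chooses each update after seeing all random bits used so far.

Cost is the number of value and independence queries. We query only elements that have been inserted. As in other algorithms with lazy deletions, some of them may have been deleted since.

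**Standard Tools.** Let $X(p)$ contain each member of $X$ independently with probability $p$. Let $\varphi$ be monotone and submodular. Its multilinear extension at $x$ is the expected value of $\varphi$ on a set containing each $z$ independently with probability $x_z$.

- **(F1)** Suppose $\varphi(\emptyset)=0$, and a random $Y\subseteq X$ contains each member of $X$ with probability at least $p$, with arbitrary correlations. Then $\mathbb E\varphi(Y)\ge p\,\varphi(X)$.
- **(F2)** The multilinear extension is nondecreasing, and is convex along $\mathbf 1_u-\mathbf 1_v$. For $\tau>0$, the function $-e^{-\tau\varphi}$ is monotone and submodular.
- **(F3)** For additive $a\ge0$, the function $X\mapsto\min_{Y\subseteq X}\{\varphi(Y)+a(X\setminus Y)\}$ is monotone and submodular, and the marginals of $z$ are at most $a(z)$ (Lovász 1983).
- **(F4)** Let $\Psi$ depend on independent bits with means $p_z$, and suppose flipping bit $z$ changes $\Psi$ by at most $c_z$. If $|\tau|c_z\le1$ for all $z$, then
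$$\mathbb E e^{\tau(\Psi-\mathbb E\Psi)}\le\exp\Big(\tau^2\sum_z p_zc_z^2\Big).$$

For (F4), apply $e^x\le1+x+x^2$, valid for $|x|\le 1$, to the increments of the Doob martingale.

## Dynamic Algorithm with Polylogarithmic Update Time

Let $\alpha\approx1.146$ solve $e^\alpha=\alpha+2$, and let
$$\rho=\frac{1-e^{-\alpha}}{1+\alpha}=0.3178\ldots$$
We assume $\varepsilon\ge1/n$, since otherwise we can afford to rerun the greedy $1/2$-approximation after every update.

We first describe one *instance*. It has a guess $V$ and receives only elements with $f(e)\le V$. Let $\eta$ be a small constant times $\varepsilon^2$, and let $C$ be a large constant. Put
$$L=\lceil\log_2n\rceil,\qquad \delta=\eta/L,\qquad m=\lceil1/\eta\rceil,\qquad \gamma=e^{\alpha/m}.$$
Let $H$ be the least power of two above $C\delta^{-4}\log n$, and put
$$h'=\Big\lfloor \frac H{(1+\eta)m}\Big\rfloor,\qquad h=\Big\lfloor\frac{h'}{(1+\eta)^2}\Big\rfloor .$$
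Then $1-O(\eta)\le mh/H\le1$. From now on $\tilde O$ hides $\mathrm{poly}(\log n,1/\varepsilon)$ factors.

**Insertions and Deletions.** Time counts the updates received by the instance. Both kinds of update are handled by one rebuilding schedule.

For $0\le\ell\le L$, the *node* $(\ell,j)$ has level $\ell$ and serves the times $t$ with $\lfloor t/2^\ell\rfloor=j$. For $\ell<L$, its parent is $(\ell+1,\lfloor j/2\rfloor)$. The nodes serving $t$ form the *path* of $t$.

For $\ell\ge1$, the node has *snapshot time* $(j-2)2^\ell$, and its work is spread evenly over the next $2^\ell$ updates. The leaf $(0,t)$ has snapshot time $t$ and is computed during update $t$. A node with snapshot time at most $0$ has an empty state, and this includes every level-$L$ node in use. The following properties are immediate.

- A parent is complete by its child's snapshot time.
- At most $5\cdot2^\ell$ updates separate the snapshot of a level-$\ell$ node from that of its parent.
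- Fewer than $3\cdot2^\ell$ updates separate its snapshot from any time it serves.

A node starts from its parent's final state. Its *list* consists of the elements its parent left *pending* and the elements inserted since the parent's snapshot. The list is restricted to elements active at the node's own snapshot.

**The Fractional Solution.** *Class* $c\in\mathbb Z$ has threshold $\theta_c=V\gamma^c$. It is *open* at level $\ell$ if
$$\theta_c\ge\lambda_\ell:=\delta^2V/2^\ell .$$
It *closes* at the smallest level at which it is open. Along a path from the top, light classes therefore close first.

The state contains a sequence of *pieces*. A piece $p$ has an element $e_p$, a class $c_p$, an interval $J_p\subseteq[0,1)$ and a number $\kappa_p\in(0,1]$. Its *weight* is $\theta_{c_p}|J_p|/m$, and $W$ is the total weight of all pieces. The pieces define two objects.

- The random set $R$ receives $e_p$ from each piece $p$, independently with probability $\pi_p=\kappa_p|J_p|/m$.
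- For $u\in[0,1)$, the *thread* $A_c(u)$ is $\{e_p:c_p=c,\ u\in J_p\}$.

A node at level $\ell\ge1$ gives each element weight at most $\beta_\ell=\delta V/2^\ell$. We set $\beta_0=\infty$.

> **Algorithm 1: ESTIMATE$(e)$**
>
> Draw $s=\lceil C\eta^{-4}\log n\rceil$ fresh samples of $\Delta=f(e\mid R)$. Let $q$ be the $\lceil\eta s\rceil$-th largest. Return the sample mean $w$ of $\min\{\Delta,q\}$.

> **Algorithm 2: FILL$(\ell)$**
>
> Stop whenever $W=V$. For each $e$ in the list, scan the open classes $c$ in increasing order:
> 1. Let $w=$ ESTIMATE$(e)$. If $w<\theta_c$, declare $e$ *finished at class $c$* and go to the next element.
> 2. Find the least $a$ with $e\notin\mathrm{span}\,A_c(a)$. If there is none, go to the next class.
> 3. Add the piece $(e,c,[a,a'),\theta_c/w)$. Here $a'\le1$ is maximal such that $W\le V$ and $e$ receives weight at most $\beta_\ell$ at this node.
> 4. If $e$ has now received $\beta_\ell$, declare it *pending* and go to the next element.

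Since $w\le V$, every scan ends by class $1$, and all pieces have class at most $0$.

**Rounding.** Each piece $p$ has $h$ *copies*, which are parallel to $e_p$ in the matroid. A copy $z$ of $p$ has *label* $\theta(z)=\theta_{c_p}$, and $\theta$ extends additively to sets of copies. We use two subroutines.

> **Algorithm 3: SPREAD$(X,D,b)$**
>
> Let $d_0=\lceil\log_{1+\eta}(|X|+1)\rceil$ and $d_1=d_0+\lceil1/\delta\rceil$. Work in $\mathcal M/D$, with initially empty sets $I_1,\dots,I_b$.
> 1. Every copy in $X$ starts with priority $0$. Whenever it belongs to no set, it joins the next set in its own cyclic scan of $I_1,\dots,I_b$. If this creates a circuit, a copy of least priority in the circuit is evicted.
> 2. A copy evicted from $I_b$ gains one unit of priority. It stops moving at priority $d_1$.
> 3. When no copy can move, let $P_d$ be the copies of priority at least $d$. Choose $d\in[d_0,d_1)$ minimizing $\theta(P_d\setminus P_{d+1})$.
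> 4. Return the sets $I_i\setminus P_d$ and $U=P_{d+1}$. The copies of priority exactly $d$ are *discarded*.

> **Algorithm 4: MERGE$(A,B)$**, for disjoint independent sets, with $\xi=\eta/\log_2H$
>
> While $A\ne B$, do the following. If there is no token, put one on a copy in $A\triangle B$. Say it is on $v\in A\setminus B$; the other case is symmetric.
> 1. If $B+v$ is independent, toss a fair coin to either add $v$ to $B$ or delete $v$ from $A$. Remove the token.
> 2. Otherwise find $u\in B\setminus A$ in the circuit of $B+v$. With probability $\xi$, replace $B$ by $B-u+v$ and remove the token. With probability $1-\xi$, move the token to $u$.
>
> Return $A$.

ROUND$(I_1,\dots,I_H)$ merges $H$ disjoint independent sets along a complete binary tree.

Besides the pieces, the state holds $mh'$ independent sets of copies $T_{j,i}$, with $j\in\mathbb Z_m$ and $i\le h'$, called *slots*. It also holds one independent set of copies $S$. Put $\nu_\ell=\delta\eta\lambda_\ell/H$ for $\ell\ge1$, and $\nu_0=\infty$.

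> **Algorithm 5: BUILD$(\ell)$**, the work of one node
> 1. Run FILL$(\ell)$.
> 2. For each class $c$ that closes at level $\ell$, in increasing order:
>    - form $Q_c$ by taking each copy of each class-$c$ piece $p$ independently with probability $|J_p|$;
>    - obtain $I_1,\dots,I_{h'}$ from SPREAD$(Q_c,\emptyset,h')$;
>    - replace each $T_{c\bmod m,\,i}$ by a maximal independent subset of $I_i\cup T_{c\bmod m,\,i}$ that contains $I_i$.
> 3. Let $D$ be the copies in the slots with label at least $\nu_\ell$, and let $X$ be the others. Obtain $I_1,\dots,I_H,U$ from SPREAD$(X,D,H)$. Keep only $K_\ell=D\cup U$ in the slots, and put $X_\ell=\bigcup_iI_i$.
> 4. Compute $Z_\ell=$ ROUND$(I_1,\dots,I_H)$ in $\mathcal M/K_\ell$. Insert its copies into $S$ one at a time. Whenever a circuit forms, evict a copy of least label from it.

A leaf performs $\lceil C\eta^{-1}\log n\rceil$ independent trials of step 4, all from the same state. The *result* of a trial is the set of active elements with a copy in $S$. The instance outputs its best result, which is always feasible.

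**Removing the Guess.** There is one instance for each power of two $V$, created on first use. An update of $e$ is sent to the $O(\log(n/\eta))$ instances with $\eta V/n\le f(e)\le V$. We report the best current output over all instances.

**Theorem 1.** *Against an adaptive adversary, with probability at least $1-1/n$, the algorithm holds after every update an independent set of active elements of value at least $(\rho-\varepsilon)\mathrm{OPT}$. It makes $\mathrm{poly}(\log n,1/\varepsilon)$ value and independence queries per update in the worst case.*

## Analysis

"With high probability" (w.h.p.) means with failure probability $n^{-C'}$, where $C'$ grows with $C$. We consider only $\mathrm{poly}(n)$ events, so they hold simultaneously. Until the last step of the proof, we let every node finish by its deadline, however many queries this takes.

**Correctness of the Subroutines.** Call an estimate *accurate* if, treating $q$ and $w$ as constants,
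$$\Pr[\Delta>q]\le2\eta\qquad\text{and}\qquad|\mathbb E\min\{\Delta,q\}-w|\le\eta w .$$

**Lemma 2.** *Every estimate has $q\le w/\eta$. W.h.p. all estimates are accurate.*

*Proof.* At least $\eta s$ samples are at least $q$, so $w\ge\eta q$. The samples are fresh. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), the empirical and true distribution functions therefore differ by at most $\eta^2$ everywhere, except with probability $2e^{-2s\eta^4}$.

Fewer than $\eta s$ samples exceed $q$, which gives the first condition. Integrating the tails over $[0,q]$ gives an error of at most $\eta^2q\le\eta w$. ∎

**Lemma 3.** *The sets returned by SPREAD are independent in $\mathcal M/(D\cup U)$. Suppose that $(1+\eta)|Y|\le b\cdot\mathrm{rank}(Y)$ for all $Y\subseteq X$. Then $|U|<1+b|D|/\eta$, and the discarded copies have total label at most $\delta\theta(X)$. If also $D=\emptyset$, the $b$ returned sets cover $X$.*

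*Proof.* We always evict a copy of least priority in a circuit. Hence, in $\mathcal M/D$, the span of the members of $I_i$ with priority at least $d$ never shrinks. This span contains every copy evicted from $I_i$ at priority $d$.

Each copy in $P_{d+1}$ was evicted from every set at priority $d$. So at the end,
$$P_{d+1}\subseteq\mathrm{span}\big(D\cup(I_i\cap P_d)\big)\quad\text{for all }i.$$
This shows that $I_i\setminus P_d$ is independent in $\mathcal M/(D\cup P_{d+1})$. Summing the sizes of the sets $I_i\cap P_d$, it also gives
$$|P_d|\ge b\,(\mathrm{rank}(P_{d+1})-|D|)\ge(1+\eta)|P_{d+1}|-b|D|.$$
By induction, $|P_d|\le b|D|/\eta+|X|(1+\eta)^{-d}$. The last term is below $1$ for $d\ge d_0$. This bounds $|U|$, and shows that $P_{d_0}=\emptyset$ when $D=\emptyset$. Finally, the discarded layer is the lightest of $\lceil1/\delta\rceil$ disjoint layers. ∎

**Lemma 4.** *Let $X$ be the union of the inputs of ROUND, and let $\mu=(1-\eta)/H$. The output $Z\subseteq X$ is independent, and*
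$$\mathbb E\varphi(Z)\ge\mathbb E\varphi(X(\mu))$$
*for every monotone submodular $\varphi$. W.h.p. ROUND makes $\tilde O(|X|+1)$ queries.*

*Proof.* Consider one merge. Both sets remain independent. In case 2 the circuit is not contained in $A$, so $u$ exists. Circuit search finds it if $B\setminus A$ is ordered last. Each iteration shrinks $A\triangle B$ with probability at least $\xi$. So w.h.p. there are $O((|A|+|B|+\log n)/\xi)$ iterations, which gives the query bound.

Define a vector $x$ that equals $1$ on $A\cap B$, $1/2$ at the token, $(1-\xi)/2$ on the rest of $A\triangle B$, and $0$ elsewhere. We claim that the multilinear extension of $\varphi$ at $x$ does not decrease in expectation.

Placing a token only raises $x$. Case 1 changes one coordinate and preserves its mean. In case 2, the pair $(x_v,x_u)=(\frac12,\frac{1-\xi}2)$ moves to
$$\big(1-\tfrac\xi2,\,0\big)\text{ with probability }\xi,\qquad\big(\tfrac{1-\xi}2,\,\tfrac12\big)\text{ with probability }1-\xi,$$
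and in the first outcome $x_v$ is then raised to $1$. The move is along $\mathbf 1_v-\mathbf 1_u$. It has mean zero because $\xi(1-\frac\xi2)+\frac{(1-\xi)^2}2=\frac12$. The claim follows from (F2).

Thus the output of a merge has expected $\varphi$-value at least $\mathbb E\varphi\big((A\cup B)(\frac{1-\xi}2)\big)$.

For any rate $r$ and any independently drawn set $Y$, the function $Z\mapsto\mathbb E\varphi(Z(r)\cup Y)$ is again monotone and submodular. We can therefore undo the merges one at a time, starting from the root. The final sampling rate is $(\frac{1-\xi}2)^{\log_2H}\ge\mu$. ∎

**Maintaining Invariants.** Fix an instance and a time $t$. Unless stated otherwise, the pieces, $R$ and $W$ refer to the leaf of $t$. A *ghost* is a piece or copy whose element is inactive at time $t$.

**Lemma 5.** *The following hold for every update sequence and all random bits.*

1. *At all stages, each thread is independent, and $\mathrm{span}\,A_c(u)\supseteq\mathrm{span}\,A_c(u')$ for $u\le u'$.*
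2. *A level-$\ell$ list has at most $3\cdot2^\ell/\delta$ elements.*
3. *The ghost pieces have total weight at most $3\eta V$.*
4. *If $W<V$, every active element is finished at some node of the path. An element finished at class $c^*$ is spanned by all threads of the classes below $c^*$ that are open at that node.*

*Proof.* (1) By induction, $e$ is unspanned exactly on $[a,1)$, so adding it on $[a,a')$ preserves independence. Afterwards every thread with $u<a'$ spans $e$, so the spans remain nested. Nesting also lets FILL find $a$ by binary search over the interval endpoints.

(2) Each element left pending by the parent received weight $\beta_{\ell+1}$ there. Since $W\le V$, there are at most $2^{\ell+1}/\delta$ such elements. At most $5\cdot2^\ell$ elements are new.

(3) A level-$\ell$ node gives weight only to elements active at its snapshot. For $\ell\ge1$, fewer than $3\cdot2^\ell$ of them are deleted by time $t$, and these carry weight at most $3\delta V$. The leaf creates no ghosts. Sum over the levels.

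(4) An active element enters the list of the highest node on the path whose snapshot is at or after its last insertion. It is passed down until it is finished, and nothing is pending at a leaf. A scan moves beyond class $c$ only if all threads of that class span the element. ∎

Let $Q$ be the union of the samples $Q_c$ along the path.

**Lemma 6.** *W.h.p. every call of SPREAD satisfies the hypothesis of Lemma 3, and $\theta(Q)\le2HV$. The same label bound holds for the samples of any node and its ancestors.*

*Proof.* In step 3, $X$ is covered by $mh'\le H/(1+\eta)$ independent sets, which gives the hypothesis.

In step 2, consider a flat of rank $r\ge1$. By Lemma 5(1), it contains at most $hr$ copies of $Q_c$ in expectation. It contains more than $(1+\eta)hr$ with probability at most $e^{-\eta^2hr/3}$. There are at most $n^r$ such flats, and $(1+\eta)^2h\le h'$. A union bound gives the hypothesis.

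By Chernoff bounds, w.h.p. $|Q_c|\le\frac32\mathbb E|Q_c|+h/10$, where the expectation is taken given the pieces. Now $\sum_c\theta_c\mathbb E|Q_c|=hmW\le HV$ and $\sum_{c\le0}\theta_c\le2mV$. The label bound follows. ∎

**Approximation Guarantee.** Let $O$ be an optimal set among the active elements of the instance, and assume $f(O)\le V$. We first show that the weight $W$ is large, even though our estimates ignore rare large marginals.

**Lemma 7.** *If the estimates on the path are accurate, then $W\ge f(O)/(1+\alpha)-O(\sqrt\eta)V$.*

*Proof.* We may assume $W<V$.

*The value of $R$.* Let $w_p,q_p$ come from the estimate that created $p$, so that $p$ has weight $\pi_pw_p$. Let $\Delta_p=f(e_p\mid R_{<p})$, where $R_{<p}$ uses only earlier pieces. Telescoping gives $\mathbb Ef(R)=\sum_p\pi_p\mathbb E\Delta_p$.

Write $R=R'\cup R''$, where $R'$ and $R''$ are independent and use the probabilities $1-\sqrt{1-\pi_p}\ge\pi_p/2$. Define $\Delta_p'$ and $\Delta_p''$ accordingly. Submodularity gives $\Delta_p\le\min\{\Delta'_p,\Delta''_p\}$. So for $y\ge q_p$,
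$$\Pr[\Delta_p>y]\le\min\{2\eta,\Pr[\Delta'_p>y]^2\}\le\sqrt{2\eta}\,\Pr[\Delta_p'>y].$$
Integrating, $\mathbb E\Delta_p\le(1+\eta)w_p+\sqrt{2\eta}\,\mathbb E\Delta'_p$. Also $\sum_p\pi_p\mathbb E\Delta'_p\le2\,\mathbb Ef(R')\le2\,\mathbb Ef(R)$. Therefore
$$\mathbb Ef(R)\le(1+O(\sqrt\eta))W.\tag{1}$$

*The value of $O$.* For $o\in O$, let $w_o,q_o$ come from an estimate that finished $o$ on the path. Put $O'=\{o\in O:f(o\mid R)\le q_o\}$. Later pieces only lower marginals, so each $o$ lies in $O'$ with probability at least $1-2\eta$. Moreover,
$$f(O')\le f(R)+\sum_{o\in O}\min\{f(o\mid R),q_o\}.$$
Taking expectations and using (F1),
$$(1-2\eta)f(O)\le\mathbb Ef(R)+(1+\eta)\sum_{o\in O}w_o.\tag{2}$$

*The finishing estimates.* Suppose $o$ finished at class $c^*$, at a level $\ell$ whose lowest open class is $c_\ell$. Then
$$w_o<\theta_{c^*}\le\gamma\lambda_\ell+(\gamma-1)\sum_{c_\ell\le c<c^*}\theta_c .$$
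By Lemma 5(2), the terms $\gamma\lambda_\ell$ sum over $O$ to at most $3\gamma\eta V$. The elements of $O$ whose sum includes class $c$ are spanned by every $A_c(u)$. There are thus at most $\int_0^1|A_c(u)|\,du$ of them. Hence
$$\sum_{o\in O}w_o\le3\gamma\eta V+m(\gamma-1)W.\tag{3}$$
Since $m(\gamma-1)=\alpha+O(\eta)$, the lemma follows from (1)–(3). ∎

Next we convert labels into value. For a set $Y$ of copies, let $g(Y)$ be the expected value of $f$ when each copy of a piece $p$ in $Y$ independently supplies $e_p$ with probability $\kappa_p$. Define
$$G(X)=\min_{Y\subseteq X}\{g(Y)+\theta(X\setminus Y)/\eta\},$$
$$\mathrm{def}(X)=\max_{Y\subseteq X}\{\theta(Y)/H-\mathbb EG(Y(1/H))\}.$$
By (F3), $G$ is monotone and submodular with marginals at most $\theta(z)/\eta$. Also, $G(X)$ is at most the $f$-value of the elements of $X$. Adding a copy $z$ raises the *deficiency* $\mathrm{def}$ by an amount in $[0,\theta(z)/H]$.

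A small deficiency means that every subset of $Q$ is worth nearly its labels, however that subset is chosen.

**Lemma 8.** *Fix pieces created by accurate estimates, and sample $Q$ from them. Then $\mathbb E\,\mathrm{def}(Q)\le3\eta V$.*

*Proof.* Order the copies consistently with the order of their pieces. *Retain* each copy in $Q$ of each piece $p'$ independently with probability $\kappa_{p'}/H$. For a copy $z$ of $p$, let $E_z$ be the set of elements of the retained copies before $z$. Put
$$\psi_z=\kappa_p\min\{q_p,f(e_p\mid E_z)\},\qquad v_z=\mathbb E[\psi_z\mid Q].$$
By Lemma 2, $0\le\psi_z\le\theta(z)/\eta$.

Submodularity of $g$ gives $G(X)\ge\sum_{z\in X}\min\{\theta(z)/\eta,\ g(z\mid X_{<z})\}$. Apply this to $X=Y(1/H)$ with $Y\subseteq Q$, and use submodularity of $f$. We get $\mathbb EG(Y(1/H))\ge\sum_{z\in Y}v_z/H$, and so
$$\mathrm{def}(Q)\le\frac1H\sum_{z\in Q}(\theta(z)-v_z)^+.\tag{4}$$

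*The mean of $v_z$.* An earlier piece $p'$ has a retained copy with probability at most $h|J_{p'}|\kappa_{p'}/H\le\pi_{p'}$. An earlier copy of $p$ itself is retained with probability at most $h/H\le\eta$. All these events are independent. By accuracy,
$$\mathbb Ev_z\ge(1-\eta)\,\kappa_p\,\mathbb E\min\{q_p,\Delta_p\}\ge(1-\eta)^2\theta(z).$$

*The variance of $v_z$.* Consider a copy sampled with probability $y$ and then retained with probability $r\le1/H$. Let $\chi$ be its retention indicator, normalized to mean $0$ and variance $1$. Then $\mathbb E[\chi\mid Q]$ has mean $0$ and variance $r(1-y)/(1-yr)\le1/H$.

Expand $\psi_z$ in the orthonormal basis of products of these $\chi$'s. Conditioning on $Q$ keeps distinct products orthogonal, and it multiplies the variance of each nonconstant product by at most $1/H$. Hence $\mathrm{Var}\,v_z\le\mathrm{Var}(\psi_z)/H\le\eta^2\theta(z)^2$.

The two bounds give $\mathbb E(\theta(z)-v_z)^+\le3\eta\,\theta(z)$. The variable $v_z$ is independent of the event $z\in Q$, and $\mathbb E\theta(Q)=hmW\le HV$. Now take expectations in (4). ∎

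Lemma 8 concerns fixed pieces, whereas the adversary may choose later pieces after seeing earlier samples. To handle this, give each node three independent random tapes: one for ESTIMATE, one for sampling copies, and one for ROUND. For a fixed update sequence of the instance:

- the pieces and ghosts depend only on the estimation tapes;
- $Q$, the slots and the sets $X_\ell$ depend only on the estimation and sampling tapes.

**Lemma 9.** *Let $\omega$ be a tape of the level-$\ell$ node on the path of $t$. Fix all other tapes and the adversary's coins. This determines the updates up to the node's snapshot. Suppose that each extension $\sigma$ of these updates to length $t$ is assigned a set of bad values of $\omega$, of probability at most $e^{-\delta^22^\ell H/16}$. Then w.h.p. $\omega$ is not bad for the extension that occurs.*

*Proof.* The tape is not read until the updates up to the snapshot have been chosen. An update is determined by its element, so there are at most $n^{3\cdot2^\ell}$ extensions. Take a union bound over all of them, using $\delta^2H\ge C\log n$. ∎

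Let $X^*=\bigcup_\ell X_\ell$, which is a disjoint union. Let $G^\circ(X)$ be the value of $G$ on $X$ with its ghosts removed.

**Lemma 10.** *W.h.p., $\mathbb EG^\circ(X^*(\mu))\ge(1-e^{-\alpha})W-O(\eta)V$, where the expectation is over the subsample $X^*(\mu)$ only.*

*Proof.* Fix the estimation tapes and an update sequence $\sigma$ of length $t$. Define
$$\Psi(Q)=\frac{(1-e^{-\alpha})\theta(Q)-\theta(\text{ghosts in }Q)}H-\mathrm{def}(Q).$$
Let $\Psi_\ell$ be its expectation given the samples of the levels $\ge\ell$, with $\sigma$ held fixed. Then $\Psi_L=\mathbb E\Psi$ and $\Psi_0=\Psi(Q)$.

A copy sampled at level $\ell$ has label at most $V/2^\ell$. It changes $\Psi_\ell$ by at most $c_z=2\theta(z)/H\le c^{\max}:=2V/(2^\ell H)$, and $\sum_z p_zc_z^2\le2c^{\max}V$. By (F4) with $\tau=-\delta/(4c^{\max})$,
$$\Pr[\Psi_\ell<\Psi_{\ell+1}-\delta V]\le e^{-\delta^2V/(8c^{\max})}=e^{-\delta^22^\ell H/16}.$$
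This holds for every $\sigma$. Apply Lemma 9 to the sampling tape of each level. W.h.p. the sequence that actually occurs has $\Psi(Q)\ge\Psi_L-\eta V$.

For that sequence, the estimates are accurate w.h.p. Lemmas 5(3) and 8 then give
$$\Psi_L\ge\frac{hm}H(1-e^{-\alpha})W-6\eta V.$$

It remains to follow the copies. By Lemmas 3 and 6, all of $Q$ enters the slots, and the slots are empty after the leaf. A copy can fail to reach $X^*$ in two ways.

- In step 2, a class-$c$ set $I_i$ displaces at most $|I_i|$ copies from its slot. Each has label at most $\theta_{c-m}=e^{-\alpha}\theta_c$. The total loss is at most $e^{-\alpha}\theta(Q)$.
- In step 3, each level discards label at most $\delta\theta(Q)$. The total loss is at most $2\eta HV$.

Apply the definition of $\mathrm{def}(Q)$ to the non-ghost part of $X^*$. This gives $\mathbb EG^\circ(X^*(1/H))\ge\Psi(Q)-2\eta V$. By (F1), lowering the rate to $\mu$ retains at least a $1-\eta$ fraction of this value. ∎

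**Lemma 11.** *W.h.p. the output of the instance has value at least $(1-e^{-\alpha})W-O(\eta)V$.*

*Proof.* *Rounding above the leaf.* For a fixed update sequence, put
$$\Phi_\ell=\mathbb E\,G^\circ\Big(\bigcup_{i\ge\ell}Z_i\ \cup\ \bigcup_{i<\ell}X_i(\mu)\Big),$$
with the expectation over the subsamples only. Thus $\Phi_L$ is the quantity in Lemma 10.

Let $\ell\ge1$. Fix all tapes except the rounding tape of level $\ell$, and fix an extension $\sigma$. Then $\Phi_\ell=\varphi(Z_\ell)$ for a fixed monotone submodular function $\varphi$ on $X_\ell$, and $\Phi_{\ell+1}=\mathbb E\varphi(X_\ell(\mu))$.

The marginals of $\varphi$ are at most $c_z=\theta(z)/\eta\le\nu_\ell/\eta$. The set $X_\ell$ depends on neither this tape nor the extension, and by Lemma 6 we may assume $\theta(X_\ell)\le2HV$. Then $\sum_z\mu c_z^2\le2\nu_\ell V/\eta^2$.

Take $\tau=\delta\eta^2/(4\nu_\ell)$. Apply Lemma 4 to $-e^{-\tau\varphi}$, and then (F4):
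$$\mathbb Ee^{-\tau\varphi(Z_\ell)}\le\mathbb Ee^{-\tau\varphi(X_\ell(\mu))}\le\exp\big(-\tau\Phi_{\ell+1}+2\tau^2\nu_\ell V/\eta^2\big).$$
By Markov's inequality,
$$\Pr[\Phi_\ell<\Phi_{\ell+1}-\delta V]\le e^{-\delta^2\eta^2V/(8\nu_\ell)}\le e^{-2^\ell H/8}.$$
Lemma 9 now gives $\Phi_1\ge\Phi_L-\eta V$ w.h.p. for the actual sequence.

A trial at the leaf uses fresh bits after the last update. By Lemma 4, the set $Z=\bigcup_\ell Z_\ell$ satisfies $\mathbb EG^\circ(Z)\ge\Phi_1$, where the expectation is over the trial.

*Conflicts between levels.* For $\ell\ge1$, let $N_\ell$ be the copies sampled below level $\ell$. Their labels are at least $2\lambda_\ell$, so $|N_\ell|\le HV/\lambda_\ell$.

The set $Z_\ell$ is independent in $\mathcal M/K_\ell$. Deleting at most $|N_\ell|$ of its copies makes it independent in $\mathcal M/(K_\ell\cup N_\ell)$. Every $Z_i$ with $i<\ell$ lies in $K_\ell\cup N_\ell$. After these deletions at all levels, the rest of $Z$ is therefore independent. The deleted label is at most
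$$\sum_{\ell=1}^{L-1}|N_\ell|\nu_\ell\le L\delta\eta V=\eta^2V.$$
Step 4 keeps $S$ an independent subset of maximum label among the copies inserted so far. Hence $\theta(Z\setminus S)\le\eta^2V$. The result of a trial thus has value at least $G^\circ(S)\ge G^\circ(Z)-\eta V$.

*Repetition.* A result has expected value at least $\Phi_L-2\eta V$, and its value lies in $[0,V]$. So it has value at least $\Phi_L-3\eta V$ with probability at least $\eta$. W.h.p. some trial achieves this, and Lemma 10 completes the proof. ∎

Now suppose $\mathrm{OPT}>0$, and consider the instance with $V/2<\mathrm{OPT}\le V$. It misses only elements of value below $\eta V/n$, so $f(O)\ge\mathrm{OPT}-\eta V$. By Lemmas 7 and 11, its output has value at least
$$\rho\,\mathrm{OPT}-O(\sqrt\eta)V\ge(\rho-\varepsilon)\mathrm{OPT}.$$
The union bound runs over all times and all instances, indexed in order of creation.

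**Query Complexity.** W.h.p. a level-$\ell$ node makes $\tilde O(2^\ell)$ queries, for the following reasons.

- FILL handles $\tilde O(2^\ell)$ elements by Lemma 5(2). Each scans $\tilde O(1)$ classes, with one estimate and one binary search per class.
- Step 2 samples at most $2HV/\lambda_\ell=\tilde O(2^\ell)$ copies by Lemma 6.
- The parent had $|D|\le2HV/\nu_{\ell+1}=\tilde O(2^\ell)$. By Lemma 3, it left $\tilde O(2^\ell)$ copies in the slots.
- SPREAD makes at most $bd_1=\tilde O(1)$ moves per copy, each with one circuit search.
- Updating the slots, finding bases of $D$ and $K_\ell$, running ROUND and updating $S$ take $\tilde O(1)$ queries per copy, plus $\tilde O(1)$.

Each node spreads its work over $2^\ell$ updates, and one node per level is under construction at a time. An update reaches $\tilde O(1)$ instances, so it costs $\tilde O(1)$ queries.

If a node would exceed its allowance, the algorithm stops and reports $\emptyset$ from then on. This makes the query bound unconditional, and w.h.p. it never happens. Theorem 1 follows. ∎

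## Dynamic Algorithm for Bounded Rank

**Theorem 12.** *Given the rank $k$, a $(1/2-\varepsilon)$-approximation can be maintained*

1. *against an oblivious adversary, with $(k/\varepsilon)^{O(k)}$ expected queries per update;*
2. *against an adaptive adversary, with $(k/\varepsilon)^{O(k)}\log^2n$ worst-case queries per update and total failure probability at most $1/n$.*

*Proof.* Here $\eta$ is a small constant times $\varepsilon$. We use guesses $V$ as before, sending $e$ to the instances with $\eta V/k\le f(e)\le V$.

*A streaming rule.* The state is a tree whose vertices carry independent sets $S$, with $\emptyset$ at the root. Each vertex has an initially empty set $B_{S,y}$ for every multiple $y$ of $\eta V/k$ in $[0,V]$.

When $e$ arrives, consider every vertex that already exists and every $y$. If $f(e\mid S)\ge y$ and $e\notin\mathrm{span}(S\cup B_{S,y})$, add $e$ to $B_{S,y}$ and create a child $S+e$. We say that a state *ignores* $e$ if the arrival of $e$ would not change it.

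The tree has depth at most $k$, and each vertex has at most $k(k/\eta+1)$ children. So some $T=(k/\eta)^{O(k)}$ bounds both the number of state changes and the number of queries per arrival.

Let $O=\{o_1,\dots,o_r\}$ be an independent set of stream elements, in order of arrival. We construct vertices $S_0=\emptyset,S_1,\dots,S_r$. Each $S_i$ exists once $o_i$ has been processed, and $S_i\cup\{o_{i+1},\dots,o_r\}$ is independent of size $r$.

Given $S_{i-1}$, let $y$ be $f(o_i\mid S_{i-1})$ rounded down to a multiple of $\eta V/k$. Once $o_i$ has been processed, it is spanned by $S_{i-1}\cup B_{S_{i-1},y}$. It is not spanned by $S_{i-1}\cup\{o_{i+1},\dots,o_r\}$, so some $e\in B_{S_{i-1},y}$ is not spanned by that set either. Take $S_i=S_{i-1}+e$. Then
$$f(S_r)\ge\sum_if(o_i\mid S_{i-1})-\eta V\ge f(O)-f(S_r)-\eta V.$$
So the best vertex has value at least $(f(O)-\eta V)/2$.

Call an element *covered* by a run if it is fed to the rule or is ignored by some state of the run. An ignored element can be inserted into the stream at that state without effect. The bound therefore holds for every independent set of covered elements.

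*Oblivious adversary.* We use the leveled structure of Banihashem et al. (2024). Give each inserted element an independent uniform priority in $[0,1]$. Let $R_1$ be the active elements that the initial state does not ignore. Feed the minimum-priority element $u_i$ of $R_i$ to the rule, and let $R_{i+1}$ be the members of $R_i-u_i$ that the new state does not ignore. There are at most $T$ nonempty sets $R_i$, and every active element is covered.

Compare the structures with and without an updated element $e$. If $e$ is no $u_i$, they differ only in the memberships of $e$, which take $O(T)$ tests to determine. If $e=u_i$, we rebuild from level $i$ with $O(T|R_i|)$ tests. Given $u_1,\dots,u_{i-1}$, the element $u_i$ is uniform in $R_i$ by symmetry. The expected cost is therefore $O(T^2)$ tests, or $O(T^3)$ queries.

*Adaptive adversary.* We use the nodes, snapshots and lists of the first algorithm. The state is now a sequence of *pools* of elements. A *run* feeds the rule one independent uniform element from each pool, in order. A level-$\ell$ node repeats the following steps.

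1. For each element of its list, use fresh runs to estimate within $\eta$ the probability that some state of a run ignores it. Remove the elements whose estimate is at least $1-2\eta$.
2. If at most $3\cdot2^\ell T/\eta^2$ elements remain, leave them pending and stop. Otherwise append the current list as a new pool.

With $O(\eta^{-2}\log(nT))$ runs per estimate, all estimates are correct w.h.p. The draw from each pool then changes the state with probability at least $\eta$. Hence a path has at most $T/\eta$ pools, and a node costs $2^\ell\,\mathrm{poly}(T)\log n$ queries. Scheduling and allowances are as before.

At time $t$, perform a fresh run, feed it the pending elements of the leaf, and take the active part of the best vertex. Each active element is covered with probability at least $1-3\eta$. The inactive fraction of each pool is at most $\eta^2/T$, so the run draws an inactive element with probability at most $\eta$.

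By (F1), for the right guess the expected value is at least $\mathrm{OPT}/2-O(\eta)V$. Taking the best of $O(\eta^{-1}\log n)$ runs gives this bound w.h.p., as in Lemma 11. ∎

## Conclusion

The ratio $0.3178$ requires neither a polynomial dependence on the rank nor an oblivious adversary. For bounded rank, general matroids admit the same ratio $1/2$ as cardinality constraints. By Chen and Peng (2022), no larger constant can be maintained at subpolynomial cost once the rank is sufficiently large.

Our bounds count oracle queries, and the exponent of $\log n$ in Theorem 1 is large. We prove no lower bound for ratios between $0.3178$ and $1/2$, and we do not treat non-monotone objectives. Lemma 9 uses the bound on the size of the ground set. It would be interesting to know whether Theorem 1 survives when the adversary may design new elements during the execution.
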